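\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{Assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{algo}{Algorithm}
\newcommand{\X}{\mathcal X}
\newcommand{\Z}{\mathcal Z}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\M}{\mathcal M}
\newcommand{\Q}{\mathcal Q}
\newcommand{\Hk}{\mathcal H}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\one}{\mathbf 1}

\begin{document}
\title{Learnability of regression classes from ergodic data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Every regression function can be learned from independent samples. For stationary ergodic samples this is false: it has been known since the 1990s that some classes of regression functions can be learned and that others cannot. This paper finds the boundary. For a bounded class and an unknown design, a consistent estimator exists if and only if the class satisfies an explicit crossing condition. One estimator, which minimizes a kernel-smoothed residual at a fixed bandwidth, succeeds whenever any estimator does. Least squares does not have this property. The only regularity required of the class is a countability assumption, which is automatic when the designs have densities. For convex classes, and for agnostic learning of any class, learnability is equivalent to the finiteness of bracketing numbers, a condition previously known to be sufficient. As an application, a ball of $W^{s,p}([0,1]^d)$ with $1<p<\infty$ is learnable exactly when $sp>d$, and a total variation ball exactly when $d=1$.
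\\\emph{MSC 2020 classification}: 62G08, 68Q32, 60G10, 37A50
\\\emph{Keywords}: ergodic processes, consistency, learnability, bracketing, RKHS
\end{abstract}

\section{Introduction}\label{sec:intro}

Training data often come from a single trajectory of a system whose memory is unknown. A natural minimal hypothesis is that the trajectory is stationary and ergodic. Empirical averages then converge, but at no guaranteed speed. For independent data there is an estimator that learns every regression function \cite{Stone}. For ergodic data there is none \cite{Nobel}, so the learner needs prior knowledge. We determine which prior knowledge about the regression function is enough.

Let $\X$ be a Polish space and $\F$ a nonempty class of Borel functions $\X\to[-1,1]$. Let $\M$ be a nonempty family of Borel probability measures on $\X$, called \emph{designs}. The first assumption expresses that the design is unknown.

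\begin{Assumption}\label{A:1}
If $\mu\in\M$ and $w$ is a probability density with respect to $\mu$ such that $0<\inf w\le\sup w<\infty$, then $w\mu\in\M$.
\end{Assumption}

The second assumption is used only to construct estimators. None of the impossibility results depends on it.

\begin{Assumption}\label{A:2}
There is a countable set $\G\subseteq\F$ that is dense in $\F$ in the norm of $L^1(\mu)$, for every $\mu\in\M$.
\end{Assumption}

A stationary ergodic process $(X_t,Y_t)$ in $\X\times\R$ is \emph{admissible} if
\begin{equation}\label{eq:adm}
X_1\sim\mu,\qquad \E|Y_1|<\infty,\qquad \E[Y_1\mid X_1]=f(X_1)
\end{equation}
for some $\mu\in\M$ and $f\in\F$. An \emph{estimator} is a sequence of Borel maps $(\X\times\R)^n\times\X\to\R$. We write $\hat f_n$ for the function on $\X$ obtained from the first $n$ observations. It need not belong to $\F$. The estimator is \emph{weakly} or \emph{strongly consistent} for a process if $\|\hat f_n-f\|_{L^1(\mu)}\to0$ in probability or almost surely, respectively. The problem solved here is the following.

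\begin{quote}
For which pairs $(\F,\M)$ is some estimator consistent for every admissible process?
\end{quote}

\paragraph{Examples} The assumptions cover the usual models of random design.
\begin{enumerate}
\item Regular designs: $\M$ consists of the densities on $[0,1]^d$ that are bounded above and away from zero, with unknown bounds.
\item Absolutely continuous designs: $\M$ consists of all densities on $\R^d$. In this example and the previous one, $\M$ is dominated by one probability measure $\lambda$. Assumption~\ref{A:2} then holds for \emph{every} class $\F$. Indeed, $L^1(\lambda)$ is separable, and a uniformly bounded sequence that converges in $L^1(\lambda)$ converges in $L^1(\mu)$ whenever $\mu\ll\lambda$.
\item Distribution-free learning: $\M$ consists of all Borel probability measures. Assumption~\ref{A:2} holds if every member of $\F$ is the pointwise limit of a sequence from one countable subclass. This is the customary measurability condition for empirical processes.
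\end{enumerate}

\paragraph{Challenges} Three features separate the problem from its independent counterpart.
\begin{enumerate}[(i)]
\item There are no deviation bounds. The usual rules for choosing a bandwidth, a penalty or a sieve as a function of $n$ are therefore unavailable.
\item A failure of uniform convergence does not rule out learning. A necessary condition has to apply to every estimator.
\item An estimator is only measurable, and it makes promises only about admissible processes. The processes used against it must satisfy \eqref{eq:adm} exactly, and weak approximation of their laws gives no control of its output.
\end{enumerate}

\paragraph{Related work} Earlier results fall into four groups. The first gives estimators for particular classes. Yakowitz, Gy\"orfi, Kieffer and Morvai \cite{YGKM} treat Lipschitz functions with a known constant. Morvai, Kulkarni and Nobel \cite{MKN} treat functions of one variable with a known bound on their variation, even for individual sequences. Kernel methods are consistent under very weak hypotheses on the data when the regularization sequence may depend on the process \cite{SHS,MTS}, but this does not produce a single estimator.

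The second group proves impossibility for particular families. Adams and Nobel \cite{AN98} do this for density estimation, and Nobel \cite{Nobel} for regression and classification. It is shown in \cite{MKN} that finite but unknown variation does not suffice for individual sequences. The general plan of our lower bound comes from these papers: let the estimator converge on one process, then alter that process on a longer time scale. To carry out this plan for an arbitrary class, we use a decomposition of the marginal law and a family of independent slow Markov chains.

The third group concerns uniform laws of large numbers. Finite bracketing numbers imply such a law by a classical argument \cite{DeHardt}, which also applies to ergodic data. Adams and Nobel \cite{AN10} prove the uniform law for countable VC classes under ergodic sampling. For separable bounded classes, van Handel \cite{vH} proves the equivalence of the distribution-free uniform law, finite bracketing under every measure, and the absence of a Boolean $\sigma$-independent sequence. This is the closest earlier characterization. It describes uniform convergence, and does not decide what can be learned when uniform convergence fails. The compactness argument in Lemma~\ref{lem:osc} and the use of $\sigma$-independent sequences in Theorem~\ref{thm:free} are adapted from \cite{AN10,vH}.

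The fourth group supplies the criterion that our estimator minimizes. Das \cite{Das} applies a fixed kernel integral operator to both sides of a conditional expectation equation, in order to work with data that are only equidistributed. For independent data, fixed-bandwidth criteria of this kind appear in the smooth minimum distance method of Lavergne and Patilea \cite{LP}.

To our knowledge, no condition was known to be both necessary and sufficient for the problem above, in any of the three design models.

\paragraph{Outline} Section~\ref{sec:tech} states the condition, the estimator and the main theorem. Section~\ref{sec:look} proves the theorem from a sequence of lemmas. Section~\ref{sec:verify} expresses the condition through bracketing and through a combinatorial configuration, and also treats agnostic learning and known designs. Section~\ref{sec:ex} contains examples and conclusions. The deferred proofs are in Section~\ref{sec:app}.

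\section{The technique}\label{sec:tech}

For a long time, an ergodic sample can stay within a small part of each set that the learner examines. A candidate $g$ then looks correct on a set $U$ as soon as $g-f$ has average near zero under \emph{some} reweighting of $U$. The following definition describes this situation.

\paragraph{Crossing} Fix a probability measure $\mu$ on $\X$. We say that $g$ \emph{$\epsilon$-crosses} $f$ on a Borel set $U$ if
\[
\mu\big(U\cap\{g<f+\epsilon\}\big)>0\quad\text{and}\quad\mu\big(U\cap\{g>f-\epsilon\}\big)>0 .
\]

\begin{definition}\label{def:rigid}
Let $\gamma>0$. A Borel function $f:\X\to[-1,1]$ is \emph{$\gamma$-imitable} under $\mu$ if the following holds. For every $\epsilon>0$ and every finite list $U_1,\dots,U_m$ of Borel sets of positive measure, some $g\in\F$ with $\|g-f\|_{L^1(\mu)}\ge\gamma$ $\epsilon$-crosses $f$ on each $U_i$.

The class $\F$ is \emph{rigid} under $\mu$ if no member of $\F$ is $\gamma$-imitable for any $\gamma>0$.
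\end{definition}

\paragraph{Kernel} The estimator uses one kernel, which does not change with the sample size.

\begin{Assumption}\label{A:3}
$K$ is a Borel positive definite kernel on $\X$ with $K(x,x)\le1$. Its reproducing kernel Hilbert space $\Hk$ is separable and is dense in $L^1(\mu)$ for every $\mu\in\M$.
\end{Assumption}

Such a kernel always exists. If $A_1,A_2,\dots$ is a countable algebra that generates the Borel sets, take $K(x,x')=\sum_j2^{-j}\one_{A_j}(x)\one_{A_j}(x')$. On $\R^d$ one may use the Gaussian kernel with any bandwidth \cite[Theorem 4.63]{SC}.

\paragraph{Smoothed residuals} For a candidate $g$, put
\begin{equation}\label{eq:S}
S_n(g):=\Big\|\frac1n\sum_{t=1}^n\big(Y_t-g(X_t)\big)K(X_t,\cdot)\Big\|_{\Hk}.
\end{equation}

\begin{algo}\label{algo}
Minimization of the smoothed residual.
\begin{itemize}
\item \textbf{Input.} Observations $(X_t,Y_t)$, $t=1,\dots,n$.
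\item \textbf{Parameters.} The kernel $K$ and an enumeration of $\G$.
\item \textbf{Output.} A function $\hat f_n\in\G$.
\item \textbf{Steps.}
\begin{enumerate}
\item For $g\in\G$, form the residuals $e_t=Y_t-g(X_t)$ and the score
\[S_n(g)^2=n^{-2}\sum_{t,u=1}^n e_te_uK(X_t,X_u).\]
\item Return the first $g\in\G$ with $S_n(g)\le\inf_{\G}S_n+1/n$.
\end{enumerate}
\end{itemize}
\end{algo}

\paragraph{Bernoulli processes} Call a process \emph{Bernoulli} if it has the form $Z_t=F(\xi_t,\xi_{t-1},\dots)$, with $F$ measurable and the $\xi_t$ independent and identically distributed. Such a process is stationary and ergodic. Our lower bounds use only these processes.

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{A:1}, \ref{A:2} and \ref{A:3}, the following are equivalent.
\begin{enumerate}[(i)]
\item Some estimator is weakly consistent for every admissible Bernoulli process with labels in $\{-2,2\}$.
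\item $\F$ is rigid under every $\mu\in\M$.
\item Algorithm~\ref{algo} is strongly consistent for every admissible process.
\end{enumerate}
\end{theorem}

We call $\F$ \emph{learnable} over $\M$ when these conditions hold. The proof occupies Section~\ref{sec:look}.

\paragraph{Remark} Algorithm~\ref{algo} cannot be replaced by least squares in (iii). Section~\ref{sec:ls} gives a learnable class on which least squares is inconsistent.

\paragraph{Remark} The labels $\pm2$ may be replaced by $\pm b$ for any $b>1$. Only constants in the proof change. After an affine rescaling, the theorem therefore covers binary labels whose conditional probabilities stay uniformly away from $0$ and $1$.

\paragraph{Remark} Almost every path of an ergodic process is equidistributed with respect to its marginal law. A class that fails (ii) therefore cannot be learned from individual equidistributed sequences either.

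\section{A closer look at Theorem~\ref{thm:main}}\label{sec:look}

The implication (iii)$\Rightarrow$(i) is immediate. The implication (ii)$\Rightarrow$(iii) rests on a property that Algorithm~\ref{algo} has for every class.

\begin{lemma}\label{lem:avg}
Let Assumptions~\ref{A:2} and \ref{A:3} hold, and let the process satisfy \eqref{eq:adm}. For each Borel set $U$, the output of Algorithm~\ref{algo} satisfies
\[
\frac1n\sum_{t=1}^n(\hat f_n-f)(X_t)\,\one_U(X_t)\longrightarrow0\quad\text{almost surely.}
\]
\end{lemma}

See Section~\ref{pf:avg} for the proof.

\paragraph{Proof of (ii)$\Rightarrow$(iii)} Fix an admissible process and $\gamma>0$. By rigidity there are $\epsilon>0$ and sets $U_1,\dots,U_m$ of positive measure with this property: if $g\in\F$ $\epsilon$-crosses $f$ on every $U_i$, then $\|g-f\|_{L^1(\mu)}<\gamma$.

Consider the countably many sets $U_i\cap\{g<f+\epsilon\}$ and $U_i\cap\{g>f-\epsilon\}$ with $g\in\G$. Let $N$ be the union of those that are $\mu$-null, and put $U_i'=U_i\setminus N$. Suppose that $g\in\G$ does not $\epsilon$-cross $f$ on $U_i$. Then either $g-f\ge\epsilon$ on all of $U_i'$, or $g-f\le-\epsilon$ on all of $U_i'$. In both cases
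\[
\Big|\frac1n\sum_{t=1}^n(g-f)(X_t)\one_{U_i'}(X_t)\Big|\ \ge\ \frac{\epsilon}{n}\sum_{t=1}^n\one_{U_i'}(X_t).
\]
The right side does not depend on $g$, and it tends almost surely to $\epsilon\mu(U_i)>0$. By Lemma~\ref{lem:avg}, the inequality fails for $g=\hat f_n$ when $n$ is large. So almost surely, for all large $n$, the function $\hat f_n$ $\epsilon$-crosses $f$ on every $U_i$, and $\|\hat f_n-f\|_{L^1(\mu)}<\gamma$. Apply this to a sequence $\gamma\to0$. \qed

\paragraph{Surrounding a law} The lower bound is organized around the following property of a family of marginal laws. We write $Q\phi$ for $\int\phi\,dQ$.

\begin{definition}\label{def:sur}
Let $P$ be a probability measure on a Polish space $\Z$. A family $\Q$ of probability measures on $\Z$ \emph{surrounds $P$ with weight $c>0$} if the following holds. For every finite set $\Phi$ of Borel functions $\Z\to[0,1]$ and every $\eta>0$, there are $Q_1,\dots,Q_r\in\Q$ and $\pi_1,\dots,\pi_r>0$ such that
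\begin{enumerate}[(a)]
\item $\sum_j\pi_j\ge c$ and $\sum_j\pi_jQ_j\le P/2$;
\item each density $dQ_j/dP$ is bounded away from zero;
\item $|Q_j\phi-P\phi|\le\eta$ for all $j$ and all $\phi\in\Phi$.
\end{enumerate}
\end{definition}

A single $Q_j$ may be very far from $P$ in total variation. The requirement is that together they make up a fixed fraction of $P$.

For a probability measure $\nu$ on $\X$ and a Borel function $g:\X\to[-1,1]$, define a law on $\Z=\X\times\{-2,2\}$ by
\begin{equation}\label{eq:P}
P_{\nu,g}(dx,y):=\nu(dx)\,\frac{4+y\,g(x)}{8}.
\end{equation}
It has design $\nu$ and regression function $g$.

\begin{lemma}\label{lem:sur}
Let $f$ be $\gamma$-imitable under $\mu$. Let $\Q$ consist of the laws $P_{w\mu,g}$, where $g\in\F$, $\|g-f\|_{L^1(\mu)}\ge\gamma$, and $w$ is a probability density with $0<\inf w\le\sup w<\infty$. Then $\Q$ surrounds $P_{\mu,f}$ with weight $1/12$.
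\end{lemma}

See Section~\ref{pf:sur} for the proof. The next lemma turns the approximate equalities in Definition~\ref{def:sur}(c) into exact independence.

\begin{lemma}\label{lem:switch}
Suppose that $\Q$ surrounds $P$ with weight $c$. Then there are random variables $Z,B_1,B_2,\dots$ on one probability space with the following properties.
\begin{enumerate}[(a)]
\item $Z\sim P$, and $B_1,B_2,\dots$ are mutually independent.
\item $B_k$ takes values in a finite set $\{0,\dots,r_k\}$, each with positive probability, and $\Pr(B_k\ne0)\ge c$.
\item For $j\ne0$, the conditional law of $Z$ given $B_k=j$ belongs to $\Q$.
\end{enumerate}
\end{lemma}

See Section~\ref{pf:switch} for the proof. We regard the $B_k$ as hidden switches, and let each of them change in time at its own rate. While a very slow switch is held at a nonzero value, the observations follow an ergodic process with marginal in $\Q$.

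\begin{lemma}\label{lem:slow}
Suppose that $\Q$ surrounds $P$ with weight $c$. Let $T_n:\Z^n\to[0,1]$ be Borel functions such that $\E\,T_n(Z_1,\dots,Z_n)\to1$ for every Bernoulli process with marginal in $\Q$. Then there is a Bernoulli process with marginal $P$ for which
\[\limsup_{n\to\infty}\E\,T_n(Z_1,\dots,Z_n)\ge c .\]
\end{lemma}

See Section~\ref{pf:slow} for the proof. We record the consequence for regression without requiring $f\in\F$, because agnostic learning needs this generality.

\begin{lemma}\label{lem:fail}
Let Assumption~\ref{A:1} hold, and let $\hat f_n$ be an estimator as in Theorem~\ref{thm:main}(i). Suppose that a Borel function $f:\X\to[-1,1]$ is $\gamma$-imitable under some $\mu\in\M$. Then there is a Bernoulli process with marginal $P_{\mu,f}$ for which
\begin{equation}\label{eq:fail}
\limsup_{n\to\infty}\ \Pr\big(\|\hat f_n-f\|_{L^1(\mu)}\ge\gamma/2\big)\ge\frac1{12}.
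\end{equation}
\end{lemma}

\begin{proof}
Let $T_n$ be the indicator of the event in \eqref{eq:fail}. It is a Borel function of the data by Tonelli's theorem. Take $\Q$ from Lemma~\ref{lem:sur}. A Bernoulli process with marginal $P_{w\mu,g}\in\Q$ is admissible by Assumption~\ref{A:1}. For this process,
\[
\|\hat f_n-g\|_{L^1(\mu)}\le(\inf w)^{-1}\|\hat f_n-g\|_{L^1(w\mu)}\longrightarrow0
\]
in probability. Since $\|g-f\|_{L^1(\mu)}\ge\gamma$, it follows that $\E\,T_n\to1$. Lemma~\ref{lem:slow} now gives \eqref{eq:fail}.
\end{proof}

The same proof covers randomized estimators, with $T_n$ the conditional probability of the event given the data.

\paragraph{Proof of (i)$\Rightarrow$(ii)} If (ii) fails, some $f\in\F$ is $\gamma$-imitable under some $\mu\in\M$. The process given by Lemma~\ref{lem:fail} is then admissible, and \eqref{eq:fail} contradicts (i). Theorem~\ref{thm:main} is proved. \qed

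\section{Verifying the condition}\label{sec:verify}

\paragraph{Bracketing} The class $\F$ has \emph{finite brackets} under $\mu$ if the following holds for every $\epsilon>0$. There are finitely many pairs of Borel functions $l\le u$, with values in $[-1,1]$ and $\int(u-l)\,d\mu\le\epsilon$, such that each $g\in\F$ satisfies $l\le g\le u$ $\mu$-almost everywhere for one of the pairs.

The next theorem also covers agnostic learning, in which the regression function is arbitrary and the estimator competes with $\F$. Write
\[
R(g)=\E\big(Y_1-g(X_1)\big)^2,\qquad R_n(g)=\frac1n\sum_{t=1}^n\big(Y_t-g(X_t)\big)^2 .
\]
By \emph{least squares} we mean the estimator that returns the first $g\in\G$ with $R_n(g)\le\inf_\G R_n+1/n$.

\begin{theorem}\label{thm:br}
Let Assumptions~\ref{A:1} and \ref{A:2} hold. Suppose also that $\mu(\cdot\mid A)\in\M$ whenever $\mu\in\M$ and $\mu(A)>0$. The following are equivalent.
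\begin{enumerate}[(a)]
\item $\F$ has finite brackets under every $\mu\in\M$.
\item Least squares satisfies $R(\hat f_n)\to\inf_\F R$ almost surely, for every stationary ergodic process with design in $\M$ and $\E Y_1^2<\infty$.
\item Some estimator satisfies $\big(R(\hat f_n)-\inf_\F R\big)_+\to0$ in probability, for every Bernoulli process with design in $\M$ and labels in $\{-2,2\}$.
\end{enumerate}
These conditions imply that $\F$ is learnable over $\M$. The converse holds if $\F$ is convex, or if all its members take values in one finite set.
\end{theorem}

See Section~\ref{pf:br} for the proof. The theorem includes classification. For labels $\pm2$ and predictions $\pm1$, the risk $R$ equals one plus eight times the probability of a wrong sign. Thus a class of classifiers can be learned agnostically from ergodic data exactly when it has finite brackets.

\paragraph{Distribution-free learning} When all designs are allowed, rigidity can be stated without measures. An \emph{anchored sequence} consists of functions $f,g_1,g_2,\ldots\in\F$, a sign $\sigma\in\{-1,1\}$ and a number $\gamma>0$ with the following property. For every $\omega\in\{0,1\}^\N$ there is $x\in\X$ such that, for all $k\ge1$,
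\begin{equation}\label{eq:anchor}
\sigma\big(g_k(x)-f(x)\big)<\gamma/k\ \text{ if }\omega_k=0,\qquad
\sigma\big(g_k(x)-f(x)\big)>\gamma\ \text{ if }\omega_k=1 .
\end{equation}

\begin{theorem}\label{thm:free}
$\F$ is rigid under every Borel probability measure if and only if it has no anchored sequence. Hence, under Assumption~\ref{A:2}, the absence of an anchored sequence characterizes distribution-free learnability.
\end{theorem}

See Section~\ref{pf:free} for the proof. In the obstruction to uniform convergence found in \cite{vH}, the sequence oscillates across two arbitrary levels. In \eqref{eq:anchor} it must reach, in the limit, a member of the class itself.

\paragraph{Known design} A family with only one design generally violates Assumption~\ref{A:1}. The answer for it is different, and follows from the same lemmas.

\begin{theorem}\label{thm:known}
Let $\M=\{\mu\}$. Suppose that every sequence in $\F$ that converges weakly in $L^2(\mu)$ to a member of $\F$ also converges in norm. Then some estimator is strongly consistent for all admissible processes. Otherwise no estimator is weakly consistent for all of them.
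\end{theorem}

See Section~\ref{pf:known} for the proof.

\section{Examples}\label{sec:ex}

\subsection{Sobolev and total variation balls}

Let $\X=[0,1]^d$, and let $\M$ be the regular designs of Section~\ref{sec:intro}. For an integer $s\ge1$ and $1<p<\infty$, put
\[
\F_{s,p}=\Big\{g:\ |g|\le1,\ \sum_{|\alpha|\le s}\|D^\alpha g\|_{L^p}\le1\Big\},\qquad
\F_{\rm TV}=\{g:\ |g|\le1,\ {\rm TV}(g)\le1\}.
\]
\emph{The class $\F_{s,p}$ is learnable if and only if $sp>d$. The class $\F_{\rm TV}$ is learnable if and only if $d=1$.}

If $sp>d$, the Sobolev ball is relatively compact in $C(\X)$, so it has finite brackets. If $d=1$, the members of $\F_{\rm TV}$ are almost everywhere differences of uniformly bounded monotone functions, so this class has finite brackets too. Theorem~\ref{thm:br} gives learnability over all absolutely continuous designs, and hence over $\M$.

For the negative statements, fix a smooth function $\chi:\R\to[0,1]$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. For $0<\delta<1/e$, let $\varphi_\delta(x)=\chi(\log|x|/\log\delta)$, with $\varphi_\delta(0)=1$. This function equals $1$ for $|x|\le\delta^2$ and $0$ for $|x|\ge\delta$. In between,
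\[
|D^\alpha\varphi_\delta(x)|\le\frac{C\,|x|^{-|\alpha|}}{\log(1/\delta)},\qquad 1\le|\alpha|\le s .
\]
If $sp\le d$, integration gives $\|D^\alpha\varphi_\delta\|_{L^p}^p\le C'(\log(1/\delta))^{1-p}\to0$. If $d\ge2$, it gives $\|\nabla\varphi_\delta\|_{L^1}\to0$. Also $\|\varphi_\delta\|_{L^p}\to0$.

Let $U_1,\dots,U_m$ have positive Lebesgue measure. Choose distinct density points $x_i$ of the $U_i$, and set $g=\frac12\sum_i\varphi_\delta(\cdot-x_i)$. For small $\delta$, the function $g$ belongs to the class in question and $\|g-\frac12\|_{L^1}\ge\frac14$. It equals $\frac12$ on a subset of positive measure of each $U_i$. So the constant $\frac12$, which belongs to the class, is $\frac14$-imitable. Theorem~\ref{thm:main} rules out every estimator.

In particular, the one-dimensional positive result of \cite{MKN} does not extend to total variation in two dimensions. All these balls are relatively compact in $L^1$, so by Theorem~\ref{thm:known} they can all be learned when the design is known to be uniform. The threshold $sp=d$ is caused entirely by ignorance of the design.

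\subsection{Monotone functions}

Let $\F$ consist of the Borel functions $[0,1]^d\to[-1,1]$ that are nondecreasing in each coordinate. On a grid of mesh $1/m$, bound such a function on each cell by its values at the lowest and highest corners. The differences telescope along each of at most $dm^{d-1}$ diagonals. Rounding outward to multiples of $1/m$ gives finitely many brackets of Lebesgue size at most $(2d+2)/m$. So $\F$ is learnable over all absolutely continuous designs, in every dimension.

For $d\ge2$ it is not learnable over all designs. Let $\mu$ be uniform on the section $\{x_1+\dots+x_d=1\}$ of the cube. Every Borel function from this section to $[-1,1]$ extends to a member of $\F$, by the value $-1$ below the section and $1$ above it. The zero function is then $\frac12$-imitable: use a function that equals $1$ on the section, except that it vanishes on a small subset of positive measure of each $U_i$.

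\subsection{A learnable class on which least squares fails}\label{sec:ls}

Let $\X=\{-1,1\}^\N$, let $\M$ contain all designs, and let $\F=\{x\mapsto a_kx_k:k\ge1\}$ with $a_k\in[\frac12,1]$. Under the uniform measure, distinct members are at $L^1$ distance at least $\frac12$. So the class does not have finite brackets.

If $(a_k)$ is nondecreasing, the class is not learnable. Take $f=a_1x_1$, $g_k=a_{k+1}x_{k+1}$, $\sigma=1$ and $\gamma=\frac12$. The point with $x_1=-1$ and $x_{k+1}=2\omega_k-1$ satisfies \eqref{eq:anchor}.

If $(a_k)$ is strictly decreasing, the class is learnable. Fix $\mu$ and $f=a_jx_j$, and choose a sign $\sigma$ such that $U=\{x_j=\sigma\}$ has positive measure. For all $k>j$ we have $\sigma(f-a_kx_k)\ge a_j-a_{j+1}$ on $U$. For small $\epsilon$, none of these functions $\epsilon$-crosses $f$ on $U$. Each of the finitely many functions with $k<j$ differs from $f$ everywhere by at least $a_{j-1}-a_j$. It is excluded by one more set of positive measure, on which that difference has constant sign. Only $f$ remains, so the class is rigid.

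Now take $a_k=\frac12(1+\frac1k)$, let $\mu$ be uniform, and put $f=x_1$ and $P=P_{\mu,f}$. For $k\ge2$ define the probability measure
\[Q_k=(1+0.45\,y\,x_k)\,P .\]
Its density lies in $[0.1,1.9]$. The functions $yx_k/2$ are orthonormal in $L^2(P)$, so $Q_k\phi\to P\phi$ for every bounded Borel $\phi$. Thus $\{Q_k\}$ surrounds $P$ with weight $\frac14$, using $r=1$. Under $Q_k$,
\[
R(f)=3,\qquad R(a_kx_k)=4+a_k^2-3.6\,a_k\le2.45 .
\]
Let $T_n$ be the indicator of the event $R_n(f)>\inf_\F R_n+\frac12$. By the ergodic theorem, it satisfies the hypothesis of Lemma~\ref{lem:slow}. So there is an admissible process with marginal $P$ for which $\limsup_n\E\,T_n\ge\frac14$. When $T_n=1$ and $n\ge2$, least squares returns a function other than $f$, at $L^1(\mu)$ distance $1$ from it. On the same process, Algorithm~\ref{algo} is strongly consistent.

\subsection{Conclusions}

For bounded classes under Assumptions~\ref{A:1} and \ref{A:2}, rigidity decides whether regression from ergodic data is possible. For agnostic learning, bracketing decides it. Three questions lie outside these results.
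\begin{enumerate}
\item Noiseless labels. The lower bound uses label noise. If $Y_t=f(X_t)$ is promised, every countable class can be learned by returning its first member that agrees with the data. That problem has a different boundary, which is not determined here.
\item Countability. For undominated families of designs, the sufficiency of rigidity has been proved only under Assumption~\ref{A:2}.
\item Computation. For a convex class, the criterion \eqref{eq:S} is a convex function on a convex set of value vectors $(g(X_1),\dots,g(X_n))$. No claim about efficiency is made for general classes.
\end{enumerate}

\section{Appendix}\label{sec:app}

\subsection{Proof of Lemma~\ref{lem:avg}}\label{pf:avg}

We use the vector form of the ergodic theorem: the averages of a stationary ergodic sequence with integrable norm, in a separable Banach space, converge almost surely in norm to its mean \cite[Section 4.2]{Krengel}. The vector $(Y_1-f(X_1))K(X_1,\cdot)$ has mean zero. Hence $S_n(f)\to0$ almost surely.

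Since $\|K(x,\cdot)\|_\Hk\le1$, every $g\in\G$ satisfies
\[
S_n(\hat f_n)\le S_n(g)+\frac1n\le S_n(f)+\frac1n\sum_{t=1}^n|g-f|(X_t)+\frac1n .
\]
The right side tends almost surely to $\|g-f\|_{L^1(\mu)}$. Assumption~\ref{A:2} therefore gives $S_n(\hat f_n)\to0$ almost surely.

For $h\in\Hk$, the reproducing property and the bound $|\hat f_n-f|\le2$ give
\[
\Big|\frac1n\sum_{t=1}^n(\hat f_n-f)(X_t)\one_U(X_t)\Big|
\le\|h\|_\Hk\big(S_n(\hat f_n)+S_n(f)\big)+\frac2n\sum_{t=1}^n|\one_U-h|(X_t).
\]
The right side tends almost surely to $2\|\one_U-h\|_{L^1(\mu)}$. By Assumption~\ref{A:3}, we may let $h$ run through a sequence that converges to $\one_U$ in $L^1(\mu)$. \qed

\subsection{Proof of Lemma~\ref{lem:sur}}\label{pf:sur}

Write $P=P_{\mu,f}$. Fix $\Phi$ and $\eta$, and put $\epsilon=\min(\eta,1)/5$. For $\phi\in\Phi$ define
\[
\bar\phi(x)=\sum_{y=\pm2}\phi(x,y)\frac{4+yf(x)}8\in[0,1],\qquad
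\tilde\phi(x)=\sum_{y=\pm2}\frac{y\,\phi(x,y)}8\in\big[-\tfrac14,\tfrac14\big].
\]
Then
\begin{equation}\label{eq:test}
P_{\nu,g}\phi-P\phi=\int\bar\phi\,d(\nu-\mu)+\int\tilde\phi\,(g-f)\,d\nu .
\end{equation}
Partition $\X$ into finitely many Borel sets on which all the functions $\bar\phi$ and $\tilde\phi$ oscillate by at most $\epsilon$. Call those of positive measure \emph{cells}.

Call a probability measure $\nu$ \emph{balanced} if it has a bounded density with respect to $\mu$, and there is $g\in\F$ with $\|g-f\|_{L^1(\mu)}\ge\gamma$ such that
\[
\nu(C)=\mu(C)\quad\text{and}\quad\Big|\int_C(g-f)\,d\nu\Big|\le\epsilon\mu(C)\qquad\text{for every cell }C .
\]
For such $\nu$ and $g$, the first term of \eqref{eq:test} is at most $\epsilon$ in absolute value. Replacing $\tilde\phi$ on each cell by one of its values there bounds the second term by $\epsilon/4+2\epsilon$. Therefore
\begin{equation}\label{eq:close}
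|P_{\nu,g}\phi-P\phi|\le4\epsilon\qquad(\phi\in\Phi).
\end{equation}

\emph{Removing one balanced measure.} Let $\rho$ be a measure with $0\le\rho\le\mu$. Suppose that for some $\theta>0$ we have $\rho(C)=\theta\mu(C)$ for every cell. We claim that
\[
a(\rho):=\sup\{a\ge0:\ a\nu\le\rho\text{ for some balanced }\nu\}>0 .
\]
The density $d\rho/d\mu$ has average $\theta$ on $C$. So $U_C=C\cap\{d\rho/d\mu\ge\theta\}$ has positive measure. By imitability, some $g\in\F$ with $\|g-f\|_{L^1(\mu)}\ge\gamma$ $\epsilon$-crosses $f$ on every $U_C$.

Condition $\mu$ on $U_C\cap\{g<f+\epsilon\}$, and separately on $U_C\cap\{g>f-\epsilon\}$. The mean of $g-f$ is below $\epsilon$ under the first measure and above $-\epsilon$ under the second. Some mixture $\nu_C$ of the two therefore has $|\int(g-f)\,d\nu_C|\le\epsilon$. The measure $\nu=\sum_C\mu(C)\nu_C$ is balanced. Its density is bounded and vanishes outside $\{d\rho/d\mu\ge\theta\}$. Thus $a\nu\le\rho$ for small $a>0$, which proves the claim.

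\emph{Removing half of the mass.} Start from $\rho_0=\mu$. At step $j$, choose a balanced $\nu_j$ and a number $a_j\ge a(\rho_{j-1})/2$ with $a_j\nu_j\le\rho_{j-1}$. Put $\rho_j=\rho_{j-1}-a_j\nu_j$, and stop when $a_1+\dots+a_j\ge\frac12$. The claim applies at every step, because $\rho_j(C)=(1-a_1-\dots-a_j)\mu(C)$.

Suppose the procedure never stops. The measure $\rho_\infty=\mu-\sum_ja_j\nu_j$ then satisfies the hypothesis of the claim with $\theta\ge\frac12$. Since $\rho_\infty\le\rho_{j-1}$, we get $a_j\ge a(\rho_\infty)/2>0$ for all $j$. This contradicts $\sum_ja_j\le\frac12$. So the procedure stops at some step $r$, and
\[\sum_{j=1}^ra_j\nu_j\le\mu,\qquad\frac12\le\sum_{j=1}^ra_j\le1 .\]

\emph{Adding the labels.} Let $g_j$ be the function attached to $\nu_j$. Put
\[
\nu_j'=(1-\epsilon)\nu_j+\epsilon\mu,\qquad Q_j=P_{\nu_j',g_j},\qquad\pi_j=a_j/6 .
\]
The density $w_j$ of $\nu_j'$ is bounded and is at least $\epsilon$, so $Q_j\in\Q$. Moreover $\sum_ja_j\nu_j'\le\mu$. Since $4+yg_j$ and $4+yf$ lie in $[2,6]$, we have $w_j/3\le dQ_j/dP\le3w_j$. This gives conditions (a) and (b) of Definition~\ref{def:sur} with $c=1/12$. Replacing $\nu_j$ by $\nu_j'$ changes the integral of each $\phi\in\Phi$ by at most $\epsilon$. With \eqref{eq:close} and $5\epsilon\le\eta$, this gives (c). \qed

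\subsection{Proof of Lemma~\ref{lem:switch}}\label{pf:switch}

We construct the conditional probabilities
\[p_b(z)=\Pr\big((B_1,\dots,B_{k-1})=b\mid Z=z\big)\]
by induction on $k$. We maintain that these finitely many Borel functions sum to $1$ and are bounded below by some $\kappa>0$, which may depend on $k$. For $k=1$ there is only the empty word, with $p_\emptyset=1$.

Apply Definition~\ref{def:sur} with $\Phi=\{p_b\}$ and $\eta=\kappa/2$. Put $u_j=\pi_j\,dQ_j/dP$. After a change on a null set, we may assume that $\inf u_j>0$ and $\sum_ju_j\le\frac12$ everywhere. Let
\[e_{bj}=Pp_b-Q_jp_b .\]
Then $|e_{bj}|\le\kappa/2$ and $\sum_be_{bj}=0$. Define the probabilities of the extended words by
\[
p_{bj}=u_j\,(p_b+e_{bj})\quad(1\le j\le r),\qquad p_{b0}=p_b-\sum_{j=1}^rp_{bj}.
\]
Since $p_b/2\le p_b+e_{bj}\le3p_b/2$, we have $p_{bj}\ge\kappa u_j/2$ and $p_{b0}\ge\kappa/4$. Also $\sum_{j=0}^rp_{bj}=p_b$. So the induction continues, and the Ionescu-Tulcea theorem gives a joint law of $(Z,B_1,B_2,\dots)$ with $Z\sim P$.

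For $j\ge1$,
\[
Pp_{bj}=\pi_j\,(Q_jp_b+e_{bj})=\pi_j\,Pp_b .
\]
By subtraction, $Pp_{b0}=(1-\sum_j\pi_j)Pp_b$. Hence $B_k$ is independent of $(B_1,\dots,B_{k-1})$, and $\Pr(B_k\ne0)=\sum_j\pi_j\ge c$. Finally, for $j\ge1$,
\[\Pr(B_k=j\mid Z=z)=\sum_bp_{bj}(z)=u_j(z).\]
So the law of $Z$ given $B_k=j$ is $u_jP/\pi_j=Q_j$. \qed

\subsection{Proof of Lemma~\ref{lem:slow}}\label{pf:slow}

Take $Z$ and $B=(B_k)$ from Lemma~\ref{lem:switch}. Since $\Z$ is Polish, there is a Borel map $\Psi$ such that $(B,\Psi(B,V))$ has the law of $(B,Z)$, where $V$ is uniform on $[0,1]$ and independent of $B$.

For $t\in\mathbb Z$ and $k\ge1$, take mutually independent variables $V_t$, $V_{k,t}$ and $\beta_{k,t}$. The first two are uniform on $[0,1]$, and $\beta_{k,t}$ has the law of $B_k$. Let
\[\mathcal R=\prod_{k\ge1}(0,2^{-k}]\]
be the space of rate vectors. It is Polish in the product topology, and this topology is induced by the $\ell^1$ distance.

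Given $q\in\mathcal R$, say that switch $k$ is \emph{refreshed} at time $t$ if $V_{k,t}\le q_k$. Let $B^q_{k,t}=\beta_{k,\tau}$, where $\tau\le t$ is the most recent refresh time of switch $k$. Define
\[Z^q_t=\Psi\big((B^q_{k,t})_{k\ge1},V_t\big).\]
This is a Bernoulli process. At each time the switches are independent and have the laws of the $B_k$, so its marginal is $P$.

Define $Z^{q,k,j}$ in the same way, but with switch $k$ held at the value $j\ne0$ at all times. This process is also Bernoulli, and it does not depend on $q_k$. By the independence of the switches, its marginal is the law of $Z$ given $B_k=j$, which belongs to $\Q$.

Let $t_n(q)$ and $t_n(q,k,j)$ be the expectations of $T_n$ under these two processes. The hypothesis says that $t_n(q,k,j)\to1$. We need two inequalities:
\begin{align}
|t_n(q)-t_n(q')|&\le n\|q-q'\|_{\ell^1},\label{eq:cont}\\
t_n(q)&\ge\sum_{j=1}^{r_k}\Pr(B_k=j)\,t_n(q,k,j)-nq_k.\label{eq:frozen}
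\end{align}
For \eqref{eq:cont}, note that the law of the switches at time $1$ does not depend on the rates. Start the two processes from the same switch values, use the same $V_1,\dots,V_n$, and use the same $V_{k,t}$ and $\beta_{k,t}$ for $t\ge2$. The first $n$ observations coincide unless some $V_{k,t}$ with $2\le t\le n$ falls between $q_k$ and $q_k'$.

For \eqref{eq:frozen}, compare $Z^q$ with the process in which switch $k$ keeps its value from time $1$. They agree at times $1,\dots,n$ with probability at least $1-nq_k$. Given $B^q_{k,1}=j$, the second process has the law of $Z^{q,k,j}$.

For $N\ge1$, put
\[
O_N=\{q\in\mathcal R:\ t_n(q)>c-1/N\text{ for some }n\ge N\}.
\]
This set is open by \eqref{eq:cont}. To see that it is dense, fix $q\in\mathcal R$ and any $k$. The finite sum in \eqref{eq:frozen} tends to $\Pr(B_k\ne0)\ge c$. Choose $n\ge N$ for which it exceeds $c-1/(2N)$. Now replace $q_k$ by $\min\{q_k,1/(2Nn)\}$. This leaves the sum unchanged, so the new vector belongs to $O_N$. Its distance from $q$ is at most $2^{-k}$, and $k$ was arbitrary.

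By the Baire category theorem there is $q\in\bigcap_NO_N$. The process $Z^q$ has the required property. \qed

\subsection{Proof of Theorem~\ref{thm:br}}\label{pf:br}

We first describe what happens on a suitable set when bracketing fails.

\begin{lemma}\label{lem:osc}
Suppose that $\F$ does not have finite brackets under $\mu$. Then there is $\gamma>0$ such that the following holds for every $\eta\in(0,\gamma]$. There are intervals $I,J\subseteq[-1,1]$ of length at most $\eta$ with $\sup I+\gamma\le\inf J$, and a Borel set $A$ with $\mu(A)>0$, such that:
\begin{enumerate}[(1)]
\item for every finite list of sets $U_i\subseteq A$ of positive measure, some $g\in\F$ has $\mu(U_i\cap g^{-1}I)>0$ and $\mu(U_i\cap g^{-1}J)>0$ for all $i$;
\item there are $f_1,f_2\in\F$ with $f_1(A)\subseteq I$ and $f_2(A)\subseteq J$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose $\epsilon_0>0$ such that $\F$ has no finite cover by brackets of size at most $\epsilon_0$, and put $\gamma=\epsilon_0/6$. Partition $[-1,1]$ into finitely many intervals of length at most $\eta$. Call a pair $(I,J)$ of them \emph{distant} if $\sup I+\gamma\le\inf J$. For a finite Borel partition $\Pi$ of $\X$ and $g\in\F$, let $D_{IJ}(\Pi,g)$ be the union of the cells that meet both $g^{-1}I$ and $g^{-1}J$ in positive measure.

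On each cell of positive measure, enclose $g$ in the smallest closed interval containing all the intervals that $g$ visits there with positive measure. Use $[-1,1]$ on null cells. For fixed $\Pi$, this assigns to each $g$ one of finitely many brackets. Outside the sets $D_{IJ}(\Pi,g)$ with $(I,J)$ distant, the width of the bracket is almost everywhere at most $\gamma+2\eta\le\epsilon_0/2$. Inside them it is at most $2$. By the choice of $\epsilon_0$, for each $\Pi$ there is $g_\Pi\in\F$ with
\[\sum_{(I,J)\text{ distant}}\mu\big(D_{IJ}(\Pi,g_\Pi)\big)\ge\epsilon_0/4 .\]

Direct the partitions by refinement. The vectors of indicators of the sets $D_{IJ}(\Pi,g_\Pi)$ form a bounded net in a finite product of copies of $L^2(\mu)$. It has a weak cluster point $(\psi_{IJ})$. The components are nonnegative, and their integrals sum to at least $\epsilon_0/4$. Choose a distant pair for which $A_0=\{\psi_{IJ}>0\}$ has positive measure.

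Let $U_1,\dots,U_m\subseteq A_0$ have positive measure. Then $\int_{U_i}\psi_{IJ}\,d\mu>0$ for all $i$. So some partition $\Pi$, finer than the one generated by the $U_i$, has $\mu(U_i\cap D_{IJ}(\Pi,g_\Pi))>0$ for all $i$. Each $U_i$ then contains a cell of $D_{IJ}(\Pi,g_\Pi)$. This proves (1) for $A_0$, and hence for its subsets of positive measure.

Apply (1) to $A_0$ itself to obtain $f_1$ such that $A_1=A_0\cap f_1^{-1}I$ has positive measure. Apply it to $A_1$ to obtain $f_2$ such that $A=A_1\cap f_2^{-1}J$ has positive measure. This gives (2).
\end{proof}

Write $\mu_A=\mu(\cdot\mid A)$. Property (1) has the following consequence.
\begin{quote}
$(\ast)$ Suppose that Borel functions $h_1,h_2:\X\to[-1,1]$ map $A$ into $[\sup I,\inf J]$, and that $\delta=\frac12\|h_1-h_2\|_{L^1(\mu_A)}>0$. Then $h_1$ or $h_2$ is $\delta$-imitable under $\mu_A$.
\end{quote}
Otherwise, each $h_i$ has a list of sets that witnesses the failure of imitability. Merge the two lists, intersect their members with $A$, and take $g$ from (1). For every $\epsilon>0$, this $g$ $\epsilon$-crosses both functions on all the sets. It is therefore at distance less than $\delta$ from both, which contradicts the triangle inequality.

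\paragraph{Proof of (a)$\Rightarrow$(b)$\Rightarrow$(c)} If $l\le g\le u$, then
\[|(y-g)^2-(y-l)^2|\le2(|y|+1)(u-l).\]
For a bracket of size at most $\epsilon$, the Cauchy--Schwarz inequality bounds the expectation of the right side by $2\sqrt{2\epsilon\,\E(|Y_1|+1)^2}$. Apply the ergodic theorem to the right side and to $(y-l)^2$, for each of the finitely many brackets. Almost surely the sample avoids the exceptional null sets of the countably many $g\in\G$. Letting $\epsilon\to0$ gives $\sup_\G|R_n-R|\to0$ almost surely. Assumption~\ref{A:2} gives $\inf_\G R=\inf_\F R$. This proves (b), which implies (c).

\paragraph{Proof that (c) implies learnability} For a regression function $f$ we have
\[R(g)-R(f)=\|g-f\|_{L^2(\mu)}^2 .\]
So the estimator in (c) satisfies Theorem~\ref{thm:main}(i).

\paragraph{Proof of (c)$\Rightarrow$(a)} Suppose that (a) fails for some $\mu\in\M$. Apply Lemma~\ref{lem:osc} with $\eta=\gamma/8$. By $(\ast)$, one of the constant functions $\sup I$ and $\inf J$ is $\gamma/2$-imitable under $\mu_A\in\M$. Call it $h$. By property (2), some member of $\F$ is within $\gamma/8$ of $h$ throughout $A$.

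Apply Lemma~\ref{lem:fail} to the estimator in (c). It gives a Bernoulli process with marginal $P_{\mu_A,h}$ for which the probability of $\|\hat f_n-h\|_{L^1(\mu_A)}\ge\gamma/4$ does not tend to zero. On this event,
\[R(\hat f_n)-\inf_\F R\ge\frac{\gamma^2}{16}-\frac{\gamma^2}{64}>0 .\]
This contradicts (c).

\paragraph{Convex and finite-valued classes} Suppose again that (a) fails. We show that $\F$ is not rigid under some $\mu_A\in\M$.

If $\F$ is convex, take $\eta=\gamma/8$, $h_1=(2f_1+f_2)/3$ and $h_2=(f_1+2f_2)/3$. These functions belong to $\F$. On $A$ they satisfy
\[
h_1\ge\sup I-\eta+\gamma/3\ge\sup I,\qquad
h_2\le\inf J+\eta-\gamma/3\le\inf J,\qquad
h_2-h_1\ge\gamma/3 .
\]
By $(\ast)$, one of them is imitable.

If the members of $\F$ take values in a finite set, take $\eta$ smaller than every gap in that set. Each of $I$ and $J$ then contains exactly one possible value. Replace the intervals by these singletons. Properties (1) and (2) remain true, and $(\ast)$ applies to $f_1$ and $f_2$. \qed

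\subsection{Proof of Theorem~\ref{thm:free}}\label{pf:free}

Suppose that an anchored sequence exists. The pairs $(\omega,x)$ satisfying \eqref{eq:anchor} for all $k$ form a Borel set that projects onto $\{0,1\}^\N$. By the Jankov--von Neumann theorem, such a set has a universally measurable selection $\omega\mapsto x(\omega)$ \cite[Theorems 18.1 and 21.10]{Kechris}. Let $\mu$ be the law of $x(\omega)$ under fair coin tossing.

Let $\varrho_k$ equal $1$ on $\{\sigma(g_k-f)>\gamma\}$, $-1$ on $\{\sigma(g_k-f)<\gamma/k\}$, and $0$ elsewhere. Under $\mu$, the $\varrho_k$ are independent fair signs. Bessel's inequality gives $\int_U\varrho_k\,d\mu\to0$ for every Borel set $U$. So both $U\cap\{\varrho_k=1\}$ and $U\cap\{\varrho_k=-1\}$ have measure tending to $\mu(U)/2$. Given $\epsilon$ and finitely many sets of positive measure, $g_k$ therefore $\epsilon$-crosses $f$ on all of them for large $k$. Also $\|g_k-f\|_{L^1(\mu)}\ge\gamma/2$. Thus $\F$ is not rigid under $\mu$.

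Conversely, let $f\in\F$ be $2\gamma$-imitable under some $\mu$. Consider the pairs $\iota=(\mathcal U,\epsilon)$, where $\mathcal U$ is a finite family of sets of positive measure. Direct them by enlarging $\mathcal U$ and decreasing $\epsilon$. Let $g_\iota$ be the function given by Definition~\ref{def:rigid}. Since $|g_\iota-f|\le2$, we have
\[\mu(|g_\iota-f|>\gamma)\ge\gamma/2 .\]
Take a weak cluster point $(\psi_1,\psi_{-1})$ in $L^2(\mu)^2$ of the indicators of $\{g_\iota-f>\gamma\}$ and $\{f-g_\iota>\gamma\}$. Choose a sign $\sigma$ such that $A=\{\psi_\sigma>0\}$ has positive measure. For every $\epsilon>0$ and finitely many sets $U_i\subseteq A$ of positive measure, the cluster point property gives $g\in\F$ such that, for all $i$,
\begin{equation}\label{eq:split}
\mu\big(U_i\cap\{\sigma(g-f)<\epsilon\}\big)>0,\qquad
\mu\big(U_i\cap\{\sigma(g-f)>\gamma\}\big)>0 .
\end{equation}

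We construct compact sets $L_v\subseteq A$ of positive measure, indexed by finite binary words. Inner regularity gives $L_\emptyset$. At stage $k$, apply \eqref{eq:split} with $\epsilon=\gamma/k$ to the sets $L_v$ with $|v|=k-1$, and call the resulting function $g_k$. Choose compact sets of positive measure
\[
L_{v0}\subseteq L_v\cap\{\sigma(g_k-f)<\gamma/k\},\qquad
L_{v1}\subseteq L_v\cap\{\sigma(g_k-f)>\gamma\}.
\]
For every $\omega$, the nested sets $L_{\omega_1\dots\omega_k}$ have a common point, and this point satisfies \eqref{eq:anchor}. The statement about learnability follows from Theorem~\ref{thm:main}. \qed

\subsection{Proof of Theorem~\ref{thm:known}}\label{pf:known}

Suppose that $g_i\in\F$ converges weakly, but not in norm, to $f\in\F$. The functions are uniformly bounded, so after passing to a subsequence we have $\|g_i-f\|_{L^1(\mu)}\ge\gamma>0$. By \eqref{eq:test}, $P_{\mu,g_i}\phi\to P_{\mu,f}\phi$ for every Borel $\phi:\Z\to[0,1]$. The densities $dP_{\mu,g_i}/dP_{\mu,f}$ lie in $[\frac13,3]$. Hence $\{P_{\mu,g_i}\}$ surrounds $P_{\mu,f}$ with weight $\frac16$, using $r=1$. All these laws have design $\mu$. For a weakly consistent estimator, the indicator $T_n$ of $\|\hat f_n-f\|_{L^1(\mu)}\ge\gamma/2$ would satisfy the hypothesis of Lemma~\ref{lem:slow}. The conclusion of that lemma contradicts consistency.

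For the positive statement, take a countable $L^1(\mu)$-dense set $\G\subseteq\F$ and a kernel as in Assumption~\ref{A:3}. Run Algorithm~\ref{algo} with the score
\[
S_n^\mu(g)=\Big\|\frac1n\sum_{t=1}^nY_tK(X_t,\cdot)-\int g(x)K(x,\cdot)\,d\mu(x)\Big\|_\Hk .
\]
The vector ergodic theorem gives $S_n^\mu(f)\to0$ almost surely. The score is continuous on $L^1(\mu)$, so $S_n^\mu(\hat f_n)\le S_n^\mu(f)+1/n$. Almost surely, therefore, $\int(\hat f_n-f)h\,d\mu\to0$ for every $h\in\Hk$. Since $\Hk$ is dense in $L^1(\mu)$ and $|\hat f_n-f|\le2$, it follows that $\hat f_n\to f$ weakly in $L^2(\mu)$. By hypothesis, the convergence holds in norm. \qed

\end{document}
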